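# A Short Proof of the Transferability Bound for Responsive Decision Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a population adapts to the classifier that judges it, how far can that classifier's error be from the best error attainable under adaptation? Chen, Tang, Zhang and Liu (2023) bound this gap by two combined errors and an $\mathcal H$-divergence. Their proof passes between two induced distributions twice, by way of the optimal classifier. We give a self-contained proof that fits in one displayed line: substitute a prediction for the label, once. The optimal classifier plays no part, and the conclusion is stronger. The bound holds for the induced risk itself, with half the divergence term, and in this form it is attained. We also give short proofs of their other six theorems, including those for *covariate shift* and *target shift*.

## 1 Introduction

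People who are scored by a known rule have reason to change the data on which they are scored. A classifier $h$ fitted to a source distribution $\mathcal D_S$ is then tested on a distribution $\mathcal D(h)$ of its own making, and the relevant measure of performance is

$$\text{Induced risk:}\qquad \mathrm{Err}_{\mathcal D(h)}(h):=\mathbb P_{\mathcal D(h)}(h(X)\ne Y).$$

Chen et al. (2023) prove seven theorems about this quantity. We regard their Theorem 3.2 as the main one, since it is the general upper bound that they distinguish from classical domain adaptation. If $h_T^*$ minimizes the induced risk over a class $\mathcal H$, it states that every $h\in\mathcal H$ satisfies

$$\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(h_T^*)}(h_T^*)\le\frac{\lambda+\Lambda(h)}2+\frac12\,d_{\mathcal H\times\mathcal H}\big(\mathcal D(h),\mathcal D(h_T^*)\big).\tag{1}$$

Here $\Lambda(g)$ is the sum of the errors of $g$ on $\mathcal D(h)$ and $\mathcal D(h_T^*)$, and $\lambda$ is its least value on $\mathcal H$.

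The left side of (1) suggests comparing $h$ with $h_T^*$, as the original proof does. This comparison can be skipped. The right side already contains the *sum* $\Lambda(h)$ of the two errors of $h$, so only their *difference* needs a bound. Replacing the label $Y$ by a prediction $g(X)$ changes that difference by at most $\Lambda(g)$, and turns it into one of the quantities that define the divergence. Minimizing over $g$ finishes the proof.

### 1.1 Our Contributions

- **Induced risk ⇒ Minimum induced risk.** We prove (1) from the definitions with one substitution. The proof removes the subtracted term and lowers the divergence coefficient from $1/2$ to $1/4$, which is optimal (Theorem 3.2 and Proposition 3.4).
- **Lower bound for learning tradeoffs.** The same substitution, applied to a different event, gives the general lower bound (Theorem 3.3).
- **Covariate shift and target shift.** We prove the four specialized theorems in a few lines each. One of the three assumptions for the covariate shift lower bound is unnecessary. The target shift upper bound holds for any two classifiers, with smaller coefficients.

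### 1.2 Related Work

The closest work is Chen et al. (2023), to whom the framework and the original statements are due. We know of no proof of (1) other than theirs, and we compare the two proofs in Section 3.1.

**Domain adaptation.** The divergence, the quantity $\lambda$, and the idea of comparing $h$ with a classifier that is good on both domains come from Ben-David et al. (2010). Our estimate for the difference of two errors is their inequality, which we reprove. Wang and Mao (2024, Appendix D.3) write it in the signed form used here. Our observation is that this single estimate, applied to $h$ instead of $h_T^*$, already gives more than (1).

**Lower bounds.** Our substitution lemma is a form of the standard coupling inequality (Lindvall, 1992). Lower bounds on joint error in terms of label marginals appear in Zhao et al. (2019) for the Jensen–Shannon distance. Zhao and Gordon (2022) give the total variation argument, and our proof of Theorem 3.3 is that argument written event by event.

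**Specialized shifts.** Our covariate shift proofs condense those of Chen et al. and keep their use of Cauchy–Schwarz. Germain et al. (2016) use a related change of measure. For target shift we split a difference of risks into a change of prior and a change of class-conditional errors. Tachet des Combes et al. (2020, Theorem 3.1) use such a split for a single classifier.

**Performative prediction.** Induced risk is the performative risk of Perdomo et al. (2020) for the 0–1 loss, and strategic classification (Hardt et al., 2016) is a standard source of examples. Kehrenberg et al. (2026) survey the area, and Rodemann et al. (2026) study generalization from finite samples. The inequalities below concern population quantities and assume no regularity of $h\mapsto\mathcal D(h)$.

## 2 Notation and Formulation

*Appendix A contains complete proofs. None of them invokes a result from the works above.*

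Distributions are laws of a pair $(X,Y)\in\mathbb R^d\times\{-1,+1\}$, and $\mathcal H$ is a class of measurable classifiers. We abbreviate $\{h(X)\ne Y\}$ to $\{h\ne Y\}$, treat other events likewise, and put $\mathrm{Err}_P(h):=P(h\ne Y)$. The classifiers $h_S^*$ and $h_T^*$ minimize $\mathrm{Err}_{\mathcal D_S}(h)$ and $\mathrm{Err}_{\mathcal D(h)}(h)$ over $\mathcal H$, respectively.

For two distributions $P,Q$ we use the following notation.

- Combined errors: $\Lambda_{P,Q}(g):=\mathrm{Err}_P(g)+\mathrm{Err}_Q(g)$ and $\lambda_{P,Q}:=\inf_{g\in\mathcal H}\Lambda_{P,Q}(g)$.
- Change in the probability of an event: $\Delta(E):=P(E)-Q(E)$.
- $\mathcal H$-divergence: $d_{\mathcal H\times\mathcal H}(P,Q):=2\sup_{h,g\in\mathcal H}|\Delta(h\ne g)|$.
- Total variation distance: $d_{\rm TV}(P,Q):=\sup_E|\Delta(E)|$.

The printed definition of $\Lambda(h)$ in Chen et al. carries a maximum over a variable $h'$ that does not occur in the expression. Their proof uses the definition above. Reading it as $\max_{h'}\Lambda_{P,Q}(h')$ only enlarges the right side of (1), so our proof covers that reading too.

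All three general bounds come from one observation.

**Lemma 2.1 (Label substitution).** *Let $g$ be a classifier. If two events $E$ and $F$ coincide on $\{g=Y\}$, then*

$$|\Delta(E)-\Delta(F)|\le\Lambda_{P,Q}(g).$$

In each use, $F$ is obtained from $E$ by writing $g(X)$ in place of $Y$.

## 3 General Bounds

In this section the induced distributions are arbitrary.

### 3.1 Upper Bound

Substituting in the event $\{h\ne Y\}$ gives both upper bounds. The first is the bound of Ben-David et al., which is Theorem 3.1 of Chen et al.

**Theorem 3.1 (Source risk ⇒ Induced risk).** *For every $h\in\mathcal H$,*

$$\mathrm{Err}_{\mathcal D(h)}(h)\le\mathrm{Err}_{\mathcal D_S}(h)+\lambda_{\mathcal D(h),\mathcal D_S}+\tfrac12 d_{\mathcal H\times\mathcal H}(\mathcal D(h),\mathcal D_S).$$

The second is the main result.

**Theorem 3.2 (Induced risk ⇒ Minimum induced risk).** *Let $h\in\mathcal H$ and $P=\mathcal D(h)$. For every distribution $Q$,*

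$$\mathrm{Err}_{\mathcal D(h)}(h)\le\frac{\lambda_{P,Q}+\Lambda_{P,Q}(h)}2+\frac14\,d_{\mathcal H\times\mathcal H}(P,Q).\tag{2}$$

*In particular, (1) holds.*

The original proof (Chen et al., Appendices B.1–B.2) first derives Theorem 3.1 from two lemmas. It uses that theorem to move $h_T^*$ from $\mathcal D(h_T^*)$ to $\mathcal D(h)$. It then compares $h$ with $h_T^*$, moves their disagreement back to $\mathcal D(h_T^*)$, and splits the disagreement into two errors. With every lemma expanded, the two proofs compare as follows.

| | Original proof | Appendix A.2 |
|---|---|---|
| Auxiliary classifiers | 2 | 1 |
| Triangle-type estimates within one distribution | 4 | 2, from one pointwise inequality |
| Passages between distributions | 2 | 1 |
| Divergence coefficient obtained | $1/2$ | $1/4$ |
| Minimum induced risk must be subtracted | yes | no |

The omitted steps account for the difference between (1) and (2). The second passage costs an extra $\frac14d_{\mathcal H\times\mathcal H}$, and the detour through $h_T^*$ costs $\mathrm{Err}_{\mathcal D(h_T^*)}(h_T^*)$.

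### 3.2 Lower Bound

Let $\mathcal D_{Y|S}$ and $\mathcal D_{h|S}$ be the laws of $Y$ and $h(X)$ under $\mathcal D_S$. Let $\mathcal D_Y(h)$ and $\mathcal D_h(h)$ be their laws under $\mathcal D(h)$. Substituting in the events $\{Y\in O\}$ gives Theorem 3.3 of Chen et al.

**Theorem 3.3 (Lower bound for learning tradeoffs).** *For every classifier $h$,*

$$\max\{\mathrm{Err}_{\mathcal D_S}(h),\mathrm{Err}_{\mathcal D(h)}(h)\}\ge\frac{d_{\rm TV}(\mathcal D_{Y|S},\mathcal D_Y(h))-d_{\rm TV}(\mathcal D_{h|S},\mathcal D_h(h))}2.\tag{3}$$

Every event about $h(X)$ is an event about $X$. The subtracted distance can therefore be replaced by the distance between the feature marginals, which gives their Corollary 3.4.

### 3.3 How to Read the Bounds

Chen et al. (Appendix H) leave the tightness of their general bounds unquantified. For the main bound, two classifiers suffice to settle it.

**Proposition 3.4 (Tightness).** *There are instances with $Q=\mathcal D(h_T^*)$ in which (2) is an equality, the minimum induced risk is zero, and $\lambda_{P,Q}$, $\Lambda_{P,Q}(h)$ and $d_{\mathcal H\times\mathcal H}(P,Q)$ are all positive.*

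Thus no coefficient in (2) can be lowered with the others held fixed, even if the minimum induced risk is subtracted on the left.

Theorem 3.2 also limits one proposed use of (1), namely estimating the minimum induced risk from an available classifier. Rearranged, (1) says

$$\mathrm{Err}_{\mathcal D(h_T^*)}(h_T^*)\ge\mathrm{Err}_{\mathcal D(h)}(h)-\frac{\lambda+\Lambda(h)}2-\frac12d_{\mathcal H\times\mathcal H}.$$

By (2), the right side is at most $-\frac14d_{\mathcal H\times\mathcal H}$, so this lower estimate is never positive.

## 4 Covariate Shift

Suppose the law of $Y$ given $X$ is unchanged, and the feature marginal of $\mathcal D(h)$ has density $\omega_x(h)$ with respect to that of $\mathcal D_S$. Then $\omega_X(h)$ is also the density of the joint law. It has mean one, and every event $E$ satisfies

$$\Delta_h(E):=\mathbb P_{\mathcal D(h)}(E)-\mathbb P_{\mathcal D_S}(E)=\mathbb E\big[(\omega_X(h)-1)\mathbf 1_E\big].\tag{4}$$

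All moments in this setting are taken under $\mathcal D_S$. Put $\sigma(h):=\sqrt{\mathrm{Var}(\omega_X(h))}$, with the convention $0\cdot\infty=0$.

### 4.1 Upper Bound

**Theorem 4.1 (Suboptimality of $h_S^*$).** *Under covariate shift, every $g\in\mathcal H$ satisfies*

$$\mathrm{Err}_{\mathcal D(h_S^*)}(h_S^*)-\mathrm{Err}_{\mathcal D(g)}(g)\le\sqrt{\mathrm{Err}_{\mathcal D_S}(g)}\,\big(\sigma(h_S^*)+\sigma(g)\big).$$

The case $g=h_T^*$ is Theorem 4.2 of Chen et al. Each of the two terms bounds how far deployment moves one classifier's error.

### 4.2 Lower Bound

Fix $h$, and write $\omega:=\omega_X(h)$ and $\eta(X):=\mathbb P_{\mathcal D_S}(Y=+1\mid X)$.

**Assumption 4.2.** $\big|\mathbb E[(1-\omega)\mathbf 1_{\{\omega\ge1,\,h=+1\}}]\big|\ge\big|\mathbb E[(1-\omega)\mathbf 1_{\{\omega<1,\,h=+1\}}]\big|$.

**Assumption 4.3.** $C:=\mathrm{Cov}\big(\eta(X)-\mathbf 1_{\{h=+1\}},\,\omega\big)>0$.

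These are Assumptions 4.4 and 4.5 of Chen et al. As in their proof, an expectation restricted to an event means the integral over that event.

**Theorem 4.4.** *Under covariate shift and Assumptions 4.2 and 4.3, the right side of (3) equals $C/2$ and is therefore positive.*

This gives their Theorem 4.6 without their additional Assumption 4.3.

## 5 Target Shift

Now suppose the law of $X$ given $Y$ is unchanged. Let $p\in(0,1)$ and $p(h)$ be the probabilities of $Y=+1$ under $\mathcal D_S$ and $\mathcal D(h)$. With $\mathrm{Err}_\pm(h):=\mathbb P_{\mathcal D_S}(h\ne Y\mid Y=\pm1)$, we have

$$\mathrm{Err}_{\mathcal D(h)}(h)=p(h)\,\mathrm{Err}_+(h)+(1-p(h))\,\mathrm{Err}_-(h).\tag{5}$$

The source risk is given by the same formula with $p$ in place of $p(h)$.

### 5.1 Upper Bound

Let $\mathcal D_\pm(h)$ be the law of $h(X)$ given $Y=\pm1$.

**Theorem 5.1.** *Under target shift, let $h,g\in\mathcal H$ and $\delta_\pm:=d_{\rm TV}(\mathcal D_\pm(h),\mathcal D_\pm(g))$. Then*

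$$\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(g)}(g)\le|p(h)-p(g)|+p(g)\,\delta_++(1-p(g))\,\delta_-.$$

Theorem 5.1 of Chen et al. follows by taking $h=h_S^*$ and $g=h_T^*$, and raising the coefficients of both $\delta_+$ and $\delta_-$ to $1+p$. Their statement writes $\omega(\cdot)$ for the quantity called $p(\cdot)$ in their proof.

### 5.2 Lower Bound

Write $\mathrm{TPR}_S(h)=1-\mathrm{Err}_+(h)$ and $\mathrm{FPR}_S(h)=\mathrm{Err}_-(h)$.

**Theorem 5.2.** *Under target shift, every classifier $h$ satisfies*

$$\max\{\mathrm{Err}_{\mathcal D_S}(h),\mathrm{Err}_{\mathcal D(h)}(h)\}\ge\frac{|p-p(h)|\,\big(1-(\mathrm{TPR}_S(h)-\mathrm{FPR}_S(h))\big)}2.$$

Their Theorem 5.2 follows on replacing $\mathrm{TPR}_S(h)-\mathrm{FPR}_S(h)$ by its absolute value. Our proof simply adds the two risks, and needs neither total variation nor Theorem 3.3.

## 6 Conclusions and Future Directions

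The main transferability bound follows from one substitution of a prediction for the label. Leaving the optimal classifier out of the argument shortens the proof and yields sharp coefficients. We have reproved all seven theorems of Chen et al., but have not revisited their two worked response models or their experiments.

Section 3.3 shows that (1) gives no positive lower estimate of the minimum induced risk. It would be useful to identify the weakest assumptions on $h\mapsto\mathcal D(h)$ under which a single deployment does give one.

## Appendix A: Proof of Results

### A.1 Proof of Lemma 2.1

Pointwise, $|\mathbf 1_E-\mathbf 1_F|\le\mathbf 1_{\{g\ne Y\}}$. Integrating under $P$ and under $Q$ gives

$$|\Delta(E)-\Delta(F)|\le|P(E)-P(F)|+|Q(E)-Q(F)|\le\mathrm{Err}_P(g)+\mathrm{Err}_Q(g).\qquad\square$$

### A.2 Proof of Theorems 3.1 and 3.2

Let $P=\mathcal D(h)$ and $g\in\mathcal H$. The events $\{h\ne Y\}$ and $\{h\ne g\}$ coincide on $\{g=Y\}$. By Lemma 2.1 and the definition of the divergence,

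$$2\,\mathrm{Err}_P(h)-\Lambda_{P,Q}(h)=\Delta(h\ne Y)\le\Delta(h\ne g)+\Lambda_{P,Q}(g)\le\tfrac12d_{\mathcal H\times\mathcal H}(P,Q)+\Lambda_{P,Q}(g).$$

Taking the infimum over $g$ and solving for $\mathrm{Err}_P(h)$ gives (2). With $Q=\mathcal D(h_T^*)$, inequality (1) follows because errors and divergences are nonnegative. With $Q=\mathcal D_S$, the same line gives Theorem 3.1, since $\Delta(h\ne Y)=\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D_S}(h)$. $\square$

### A.3 Proof of Theorem 3.3

Let $P=\mathcal D(h)$ and $Q=\mathcal D_S$. For a set $O$ of labels, the events $\{Y\in O\}$ and $\{h\in O\}$ coincide on $\{h=Y\}$. By Lemma 2.1,

$$|\Delta(Y\in O)|\le|\Delta(h\in O)|+\Lambda_{P,Q}(h).$$

Maximize over $O$ and use $\Lambda_{P,Q}(h)\le2\max\{\mathrm{Err}_P(h),\mathrm{Err}_Q(h)\}$. $\square$

### A.4 Proof of Proposition 3.4

Let $X\in\{-1,+1\}$ and $\mathcal H=\{h,g\}$, where $h\equiv+1$ and $g(x)=x$. For $a,b,c>0$ with $a+b+c\le1$, assign the following masses.

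| $(x,y)$ | $(-1,-1)$ | $(+1,-1)$ | $(+1,+1)$ |
|---|---|---|---|
| $P=\mathcal D(h)$ | $a+b$ | $c$ | $1-a-b-c$ |
| $Q=\mathcal D(g)$ | $a$ | $0$ | $1-a$ |

The induced risk of $g$ is zero, so $h_T^*=g$. We have $\Lambda_{P,Q}(h)=2a+b+c$, $\lambda_{P,Q}=\Lambda_{P,Q}(g)=c$ and $d_{\mathcal H\times\mathcal H}(P,Q)=2b$. Both sides of (2) equal $a+b+c$. $\square$

### A.5 Proof of Theorem 4.1

By (4) and Cauchy–Schwarz, every $h\in\mathcal H$ satisfies

$$|\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D_S}(h)|=\big|\mathbb E[(\omega_X(h)-1)\mathbf 1_{\{h\ne Y\}}]\big|\le\sigma(h)\sqrt{\mathrm{Err}_{\mathcal D_S}(h)}.$$

Applying this to $h_S^*$ and to $g$ bounds the difference of their induced risks by

$$\mathrm{Err}_{\mathcal D_S}(h_S^*)-\mathrm{Err}_{\mathcal D_S}(g)+\sigma(h_S^*)\sqrt{\mathrm{Err}_{\mathcal D_S}(h_S^*)}+\sigma(g)\sqrt{\mathrm{Err}_{\mathcal D_S}(g)}.$$

Now use $\mathrm{Err}_{\mathcal D_S}(h_S^*)\le\mathrm{Err}_{\mathcal D_S}(g)$. $\square$

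### A.6 Proof of Theorem 4.4

By (4), the left side of Assumption 4.2 minus its right side is $\Delta_h(h=+1)$. Since $\mathbb E\,\omega=1$, (4) also gives $C=\Delta_h(Y=+1)-\Delta_h(h=+1)$. The two assumptions therefore say

$$\Delta_h(Y=+1)>\Delta_h(h=+1)\ge0.$$

Labels and predictions are binary, so these two nonnegative numbers are the two total variation distances in (3). Their difference is $C$. $\square$

### A.7 Proof of Theorem 5.1

In (5), change first the prior and then the classifier:

$$\begin{aligned}\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(g)}(g)={}&(p(h)-p(g))\,[\mathrm{Err}_+(h)-\mathrm{Err}_-(h)]\\&+p(g)\,[\mathrm{Err}_+(h)-\mathrm{Err}_+(g)]\\&+(1-p(g))\,[\mathrm{Err}_-(h)-\mathrm{Err}_-(g)].\end{aligned}$$

The three square brackets are bounded in absolute value by $1$, $\delta_+$ and $\delta_-$, respectively. $\square$

### A.8 Proof of Theorem 5.2

Adding (5) to its source counterpart gives

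$$\mathrm{Err}_{\mathcal D_S}(h)+\mathrm{Err}_{\mathcal D(h)}(h)=\big(p+p(h)\big)\mathrm{Err}_+(h)+\big((1-p)+(1-p(h))\big)\mathrm{Err}_-(h).$$

Both coefficients are at least $|p-p(h)|$, and $\mathrm{Err}_+(h)+\mathrm{Err}_-(h)=1-(\mathrm{TPR}_S(h)-\mathrm{FPR}_S(h))$. The larger of the two risks is at least half their sum. $\square$
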